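\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Competitive Equilibrium with Equal Incomes up to One Object\\ for Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a competitive equilibrium with equal incomes (CEEI) always exists up to one object when utilities are monotone and gross substitutes. The assignment is deterministic, incomes are exactly equal, nobody overspends, and the market clears exactly. With one more object, each agent would be at least as well off as with any bundle or lottery that she can afford. The result also holds for unequal incomes, and for objects with several copies of which each agent takes at most one. Gross substitutes is the exact boundary. From any other monotone utility function we build two-agent problems in which a constant fraction of all objects would have to be added. The existence proof is topological and gives no efficient algorithm, but for gross substitutes a given assignment can be tested in polynomial time.
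\end{abstract}

\maketitle

\section{Introduction}

CEEI (Competitive Equilibrium with Equal Incomes) asks for three things: all agents have the same budget, the market clears, and each agent receives a best bundle that she can afford. For indivisible objects, it is the strongest criterion in the fairness scale of Bouveret and Lema\^itre~\cite{BL}. Aziz~\cite{Aziz} separated two versions of it. In CEEI-DISC an agent compares her bundle with the affordable discrete bundles, and in CEEI-FRAC she compares it with the affordable fractional ones. He proved that, for additive utilities, deciding whether a discrete assignment of either kind exists is strongly NP-hard. A given assignment can be tested for CEEI-FRAC in polynomial time~\cite{Aziz}, while the test for CEEI-DISC is coNP-hard~\cite{BHM}.

Neither equilibrium exists for two agents and one object. So how much of CEEI must be given up to guarantee existence? Budish~\cite{Budish} allows general preferences, but perturbs the incomes and accepts a clearing error whose bound grows with the number of objects. Nguyen and Vohra~\cite{NV} bound the excess demand for each object by the departure of the preferences from substitutes. Perturbing only the incomes works for two additive agents~\cite{BNT}, but generic incomes do not guarantee an equilibrium in general~\cite{SH}. For additive utilities, there are integral equilibria in which each income is changed by at most the price of one object~\cite{BKV,BK}. Gul, Pesendorfer and Zhang~\cite{GPZ} treat the much larger class of gross substitutes, but their equilibrium is a lottery over assignments, and every outcome of that lottery can be very unfair. For category constraints, Igarashi and Meunier~\cite{IM} find a Pareto optimal assignment in which any one of the $n$ agents can be made envy-free by moving at most $n(n-1)$ objects.

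We keep the first two requirements exact, use no lottery, and relax the third by a single object. Our main result (Theorem~\ref{th:main}) is that for monotone gross substitutes, some discrete assignment is always \emph{CEEI-FRAC up to one object}. Each agent can afford her bundle, and adding one object to it makes it at least as good as every lottery that she can afford. The bound of one is optimal and does not depend on the number of agents or objects. The theorem allows capacities, so it covers course allocation in which a student values a set of courses by its best subset under a credit limit on the number of courses, category limits, or any matroid constraint.

We also prove a converse (Theorem~\ref{th:lower} and Corollary~\ref{cor:char}). Take a class of monotone utilities that contains the unit-demand ones and is closed under direct sums. Either it consists of gross substitutes and one object suffices, or a linear number of objects is needed, even for two agents and CEEI-DISC. Three further results complete the picture. For gross substitutes in unit supply, the one-object error can be moved from the utility to the budget (Theorem~\ref{th:dual}). For gross substitutes, CEEI-FRAC up to one object can be tested in polynomial time (Theorem~\ref{th:verify}). For additive utilities and unit supplies, it is compatible with Pareto optimality (Theorem~\ref{th:additive}).

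The main proof combines the ascending auction of Kelso and Crawford~\cite{KC} with a fixed point over utility weights, as in~\cite{Negishi,IM}. The obstacle is that a tiny change of weights can change a bundle by many objects. We overcome it by letting agents \emph{delay} a bid and stopping the auction at a fixed time. The proof ends with a count: there are no more defects than agents, and every agent has one, so none has two. A count of this kind is used by Alishahi and Meunier~\cite{AM} to split coloured paths.

\section{Preliminaries}

An assignment problem has agents $N=\{1,\dots,n\}$ with $n\ge2$, a set $O$ of $m$ objects, and a \emph{utility function} $u_i\colon 2^O\to\R$ for each agent. Utility functions are monotone and satisfy $u_i(\emptyset)=0$. Object $g$ has a \emph{supply} $s_g\in\{1,\dots,n\}$. An \emph{assignment} is a list $x=(x_1,\dots,x_n)$ of bundles $x_i\subseteq O$ in which each $g$ occurs exactly $s_g$ times. With unit supplies, it is a partition of $O$. We write $S+g$ for $S\cup\{g\}$, $S-g$ for $S\setminus\{g\}$, and $p(S)$ for $\sum_{g\in S}p_g$.

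Agent $i$ has an income $e_i>0$. At prices $p\in\R_{\ge0}^O$, she can afford a bundle $S$ if $p(S)\le e_i$. She can afford a \emph{lottery}, that is, a random bundle $Y$, if $\E\,p(Y)\le e_i$.

An assignment $x$ is \emph{CE-FRAC up to $k$ objects} if there are prices $p\ge 0$ and sets $G_i$ of at most $k$ objects such that, for every agent $i$,
\[
p(x_i)\le e_i\quad\text{and}\quad u_i(x_i\cup G_i)\ge \E\,u_i(Y)\ \text{ for every lottery $Y$ that $i$ can afford.}
\]
It is \emph{CE-DISC up to $k$ objects} if the same holds with bundles in place of lotteries. We write CEEI for CE when all incomes are $1$. For additive utilities, unit supplies and $k=0$, these are the two notions of~\cite{Aziz}, applied to discrete assignments.

A function $f\colon2^O\to\R$, not necessarily monotone, is \emph{gross substitutes} (GS) if for all $S,S'$ and $g\in S\setminus S'$ there is $g'$ with
\begin{equation}\label{eq:exchange}
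f(S)+f(S')\le f(S-g+g')+f(S'+g-g'),
\end{equation}
where $g'$ is either an object of $S'\setminus S$ or nothing. This is equivalent to the condition of Kelso and Crawford~\cite{FY}. By \eqref{eq:exchange}, if $f$ is GS then so are $\lambda f$ for $\lambda>0$ and $S\mapsto f(O\setminus S)$.

The \emph{direct sum} of $f_1$ and $f_2$, on disjoint copies $O_1$ and $O_2$ of their ground sets, is $S\mapsto f_1(S\cap O_1)+f_2(S\cap O_2)$. Additive functions, unit-demand functions $S\mapsto\max_{g\in S}w_g$ with $w\ge0$, weighted matroid rank functions, and their direct sums are all GS~\cite{PL}. A bundle is \emph{demanded} at $q\in\R^O$ if it maximizes $f(S)-q(S)$. Budgets play no role in this term.

\begin{fact}[\cite{RGP,FY}]\label{fact:local}
A function $f$ is GS if and only if, for all $B$ and distinct objects $a,b,c\notin B$,
\begin{align}
f(B+a+b)+f(B)&\le f(B+a)+f(B+b),\label{eq:sub}\\
f(B+a+b)+f(B+c)&\le\max\{f(B+a+c)+f(B+b),\notag\\
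&\hspace{4em} f(B+b+c)+f(B+a)\}.\label{eq:triple}
\end{align}
Here \eqref{eq:sub} is required for all pairs $a,b$, and \eqref{eq:triple} for all triples $a,b,c$.
\end{fact}

\begin{fact}[see \cite{PL}]\label{fact:greedy}
For a GS function, the greedy algorithm finds a demanded bundle with polynomially many value queries.
\end{fact}

The following properties are standard. We prove them in the form that we need.

\begin{lemma}\label{lem:gs}
Let $f$ be GS.
\begin{enumerate}
\item[(i)] If exactly two bundles are demanded at $q$, then each has at most one object that the other lacks.
\item[(ii)] Let $Q=\prod_g Q_g$ be a set of price vectors at each of which a unique bundle $d(q)$ is demanded. If $q\le q'$ in $Q$, then $|d(q')|\le|d(q)|$, and $d(q')$ contains every $g\in d(q)$ with $q'_g=q_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the bundles be $S,S'$, and let $g\in S\setminus S'$. The two sets on the right of \eqref{eq:exchange} have the same total price as $S$ and $S'$, so both are demanded. Hence $S-g+g'=S'$, and $S\setminus S'=\{g\}$. The other direction is symmetric.

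(ii) It suffices to raise one price $q_g$. Let $S=d(q)$ and $S'=d(q')$. If $g\notin S$ or $g\in S'$, then $S=S'$ by uniqueness. Otherwise take $g'$ from \eqref{eq:exchange}. We have
\[
q'(S-g+g')+q(S'+g-g')=q'(S')+q(S).
\]
So $S-g+g'$ is demanded at $q'$, and it equals $S'$.
\end{proof}

\section{CEEI-DISC}

We begin by showing that outside gross substitutes, even the weaker notion cannot be approached. The first half of the proof is a two-agent version of the maximal domain theorem for markets with money~\cite{GS,Yang}.

\begin{theorem}\label{th:lower}
Let $v$ be a utility function that is not GS. There is $\eta>0$ such that, for infinitely many $m$, some two-agent problem with $m$ objects in unit supply has no assignment that is CEEI-DISC up to $\eta m$ objects. In this problem, $u_1$ is a direct sum of copies of $v$ and an additive function, and $u_2$ is a direct sum of unit-demand functions.
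\end{theorem}

\begin{proof}
Let $V$ be the ground set of $v$. We first construct a direct sum $w$ of unit-demand functions on $V$, and bundles $A,A',D,D'$ that together contain each object exactly twice, such that
\begin{equation}\label{eq:gap}
v(A)+v(A')+w(D)+w(D')=2(W+\delta)\quad\text{with }\delta>0,
\end{equation}
where $W=\max_S\,[v(S)+w(V\setminus S)]$.

By Fact~\ref{fact:local}, $v$ violates \eqref{eq:sub} for some $B$ and $C=\{a,b\}$, or it violates \eqref{eq:triple} for some $B$ and $C=\{a,b,c\}$. Let $Z=V\setminus(B\cup C)$. Outside $C$, let $w$ be additive, with value $0$ for each object of $B$ and a large value $M$ for each object of $Z$. Then $W$ is attained by a split that gives $B$ to agent 1 and $Z$ to agent 2. We omit the constant $M|Z|$ from all values of $w$, and write $v_{ab}$ for $v(B+a+b)$, and so on.

Suppose that \eqref{eq:sub} fails. Let $w$ be unit-demand on $\{a,b\}$, with $w_a=v_{ab}-v_b$ and $w_b=v_{ab}-v_a$. Then $W=v_{ab}$. Take the bundles $B+a+b$, $B$, $Z+a$, $Z+b$. The left side of \eqref{eq:gap} is $2v_{ab}+(v_{ab}+v(B)-v_a-v_b)>2W$.

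Suppose that \eqref{eq:triple} fails. Define $\gamma$ and $\theta$ by $\gamma-\theta=v_{bc}-v_a$ and $\gamma+\theta=v_{ac}-v_b$. Monotonicity gives $\gamma\ge0$. Let $w$ be unit-demand on $\{a,b\}$, with $w_a=M+\theta$ and $w_b=M$, and let $c$ add $\gamma$. Some optimal split gives agent 2 exactly one of $a$ and $b$. Her bundles $\{a\}$ and $\{b,c\}$ yield equal welfare, and so do $\{b\}$ and $\{a,c\}$. Therefore
\[
2W=2M+\theta+\gamma+\max\{v_{bc}+v_a,\ v_{ac}+v_b\}.
\]
Take the bundles $B+a+b$, $B+c$, $Z+a+c$, $Z+b$. The left side of \eqref{eq:gap} is $2M+\theta+\gamma+v_{ab}+v_c>2W$.

We now build the problem. For an integer $L$, put $t_1=L(v(A)+v(A'))$, $t_2=L(w(D)+w(D'))$ and $K=2\lceil t_1+t_2\rceil$. The objects are $2L$ copies of $V$, valued by $v$ and $w$ respectively, and $K$ \emph{coins}, each worth $1$ to both agents. Thus $m=\Theta(L)$. Let $\Gamma$ bound all marginal utilities. It does not depend on $L$.

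Suppose that $x$ is CEEI-DISC up to $k$ objects at prices $p$, where $k\Gamma+1\le L\delta$. Then $p(O)\le2$, and no affordable bundle is worth more than $y_i=u_i(x_i)+k\Gamma$ to agent $i$. The cheapest $K/2$ coins are affordable, so $y_i\ge t_i$. Put $k_i=\lfloor y_i-t_i\rfloor+1$. Since $u_1(x_1)+u_2(x_2)\le2LW+K$,
\[
k_1+k_2\le 2LW+K+2k\Gamma-2L(W+\delta)+2\le K.
\]
Let $Y_1$ consist of $A$ in a uniformly random half of the copies, $A'$ in the other half, and $k_1$ uniformly random coins. Define $Y_2$ in the same way from $D$, $D'$ and $k_2$. Every object $g$ has $\Pr[g\in Y_1]+\Pr[g\in Y_2]\le1$, so $\E\,p(Y_1)+\E\,p(Y_2)\le2$. Hence some outcome of some $Y_i$ is affordable. Its utility is $t_i+k_i>y_i$, a contradiction.
\end{proof}

\section{Delayed Auctions}

Two examples explain why we do not start from an equilibrium in lotteries and round it.

First, its prices cannot be kept, even after rescaling. Let two additive agents want only one object, and let two others want only $2k$ further objects of equal value. The equilibrium prices are $2$ for the first object and $1/k$ for the rest. If they are scaled so that the first object is affordable, then each of the last two agents can afford all $2k$ objects.

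Second, its outcomes cannot be kept. Place $2k$ objects on a cycle, with values alternating between $2$ and $1$. The cycle splits into adjacent pairs in two ways, one for each of two agents. An agent uses only the best object that she holds in each of her pairs. Each utility is at most $2k$. The total is at most $3k$, with equality only in the two assignments that give one agent exactly the objects of value $2$. Every other assignment is Pareto dominated by a lottery over these two. In both of them, the poorer agent needs $k$ more objects to lose her envy.

The following lemma finds the prices and the assignment together. Write $D_i(\lambda,q)$ for the set of bundles that maximize $\lambda f_i(S)-q(S)$.

\begin{lemma}\label{lem:auction}
Let $f_1,\dots,f_n$ be GS, and let $0<\alpha<\beta$. For each agent $i$ and bundle $X$, let $\varphi_i(X,q)$ be a continuous real function of $q\in\R^O$ that does not depend on $q_g$ whenever $g\notin X$ and $s_g<n-1$. Then there are an assignment $T$, a vector $p\in\R^O$ and weights $\lambda_i\in[\alpha,\beta]$ such that each agent $i$ satisfies one of the following.
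\begin{enumerate}
\item[(a)] There are $X_i^-,X_i^+\in D_i(\lambda_i,p)$, each consisting of $T_i$ and at most one more object, with $\varphi_i(X_i^-,p)\le0\le\varphi_i(X_i^+,p)$.
\item[(b)] $\lambda_i=\alpha$, $T_i\in D_i(\alpha,p)$ and $\varphi_i(T_i,p)\ge0$.
\item[(c)] $\lambda_i=\beta$, $T_i\in D_i(\beta,p)$ and $\varphi_i(T_i,p)\le0$.
\end{enumerate}
Moreover, $p\ge0$ if all $f_i$ are nondecreasing, and $p\le0$ if all $f_i$ are nonincreasing.
\end{lemma}

\begin{proof}
Let $r$ and $R$ be the least and greatest values of $\lambda(f_i(S+g)-f_i(S))$ over all $i$, $S$, $g\notin S$ and $\lambda\in[\alpha,\beta]$. An object priced below $r$ is in every demanded bundle, and an object priced above $R$ is in none. Fix $\varepsilon>0$.

\medskip\noindent\emph{Step 1: grids.}
Let $J=\lceil(R-r)/\varepsilon\rceil+3$ and $Q=\xi+\varepsilon\{0,\dots,J\}^O$, where $\xi\in(r-\varepsilon,r)^O$. For each $i$ and $q\in Q$, consider the lines $\lambda\mapsto\lambda f_i(S)-q(S)$, one for each bundle $S$. Choose $\xi$ so that no two of these lines meet at $\alpha$ or $\beta$, and no three have a common point.

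This excludes only finitely many proper affine subspaces. Indeed, three distinct $0/1$ vectors are not collinear, so $q\mapsto(q(S)-q(S'),\,q(S)-q(S''))$ maps onto $\R^2$. A common point of the three lines confines this pair to the span of one fixed vector.

The lines cross at finitely many values of $\lambda$ in total. Choose weights $\alpha=\lambda^0<\dots<\lambda^K=\beta$ that avoid these values, so that neighbouring weights are at most $\varepsilon$ apart and have at most one crossing value between them. For each such weight $\lambda$ and each $q\in Q$, the set $D_i(\lambda,q)$ has a single element $d_i(\lambda,q)$.

For neighbours $\lambda$ and $\mu$, the bundles $d_i(\lambda,q)$ and $d_i(\mu,q)$ are either equal or the only two bundles demanded at the crossing between them. By Lemma~\ref{lem:gs}(i),
\begin{equation}\label{eq:neighbours}
\max\{|d_i(\lambda,q)|,\ |d_i(\mu,q)|\}\le|d_i(\lambda,q)\cap d_i(\mu,q)|+1.
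\end{equation}

\medskip\noindent\emph{Step 2: the auction.}
The state is a vector $h\in\mathbb Z_{\ge0}^O$ of counters, initially $0$. In state $h$, agent $i$ faces the prices
\[
q_i(h)_g=\xi_g+\varepsilon\left\lfloor\frac{h_g+i-1}{n}\right\rfloor.
\]
The prices of two agents differ by at most $\varepsilon$. Increasing $h_g$ by one raises the price of $g$ for exactly one agent, whom we call \emph{next at $g$}.

A \emph{strategy} is a triple $(\lambda,\mu,\tau)$, where $\lambda,\mu$ are neighbouring weights and $\tau$ is a delay. In round $t=0,1,\dots$, an agent with this strategy who faces prices $q$ bids for
\[
d_i(\lambda,q)\cap d_i(\mu,q)\quad\text{if }t<\tau,\qquad\qquad d_i(\lambda,q)\quad\text{if }t\ge\tau.
\]
We call this function of $q$ her \emph{rule} in round $t$. An object $g$ is \emph{overdemanded} if it gets more than $s_g$ bids. At the end of a round, the counter of each overdemanded object increases by one.

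Rules only grow with time. By Lemma~\ref{lem:gs}(ii), every rule keeps a bid for $g$ when prices of other objects rise. This gives three properties.

\begin{enumerate}
\item[(A1)] \emph{In every round, each $g$ gets at least $s_g$ bids.} In round $0$ everyone bids for everything. If $g$ gets exactly $s_g$ bids, none of its prices changes, so it keeps them. If it gets more, it loses at most one.

\item[(A2)] \emph{Prices stay in $Q$, and with $H=mnJ+1$, in some round $t<H$ each $g$ gets exactly $s_g$ bids.} A counter increases only if someone bids for its object, so no price exceeds $R+2\varepsilon$. Hence every counter is at most $nJ$, and in one of the first $H$ rounds no counter moves.

\item[(A3)] \emph{A round is monotone in the state and in the rules.} Compare a round started from $h$ with a round started from $h'\ge h$ under rules that are at least as large. We claim that the resulting states are ordered in the same way. This is clear at $g$ if $h_g<h'_g$. If $h_g=h'_g$, every bid for $g$ in the first round is also made in the second.
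\end{enumerate}

\medskip\noindent\emph{Step 3: a cube on which all signs change.}
For each $\ell=0,\dots,K-1$, list the strategies
\[
(\lambda^\ell,\lambda^{\ell+1},0),\dots,(\lambda^\ell,\lambda^{\ell+1},H),\ (\lambda^{\ell+1},\lambda^\ell,H),\dots,(\lambda^{\ell+1},\lambda^\ell,0).
\]
The second entry is irrelevant when the delay is $0$. So we identify the end of each list with the start of the next and obtain one path. Extend the path by an extra copy of its first strategy at the start, and an extra copy of its last strategy at the end.

Given a position on this path for every agent, run rounds $0,\dots,H-1$, and let $\hat h$ be the resulting state. If agent $i$ uses $(\lambda,\mu,\tau)$, her \emph{final bundle} is $X_i=d_i(\lambda,q_i(\hat h))$. Her \emph{sign} is $+1$ if $\varphi_i(X_i,q_i(\hat h))\ge0$, and $-1$ otherwise. There are two exceptions: her sign is always $-1$ at the first position of the path and always $+1$ at the last.

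The profiles of positions form an $n$-dimensional grid. Interpolate the $n$ signs multilinearly on each unit cube. The $i$th function is $-1$ and $+1$ on the two facets of the grid in direction $i$. By the Poincar\'e--Miranda theorem, the functions have a common zero. Hence there is a unit cube on whose vertices no agent's sign is constant. Fix this cube.

\medskip\noindent\emph{Step 4: the final states on the cube differ by at most one round.}
The cube gives each agent two adjacent positions. There are three possibilities.
\begin{itemize}
\item She is \emph{passive} if one position is an extra copy. She then uses one weight $\lambda_i\in\{\alpha,\beta\}$ without delay. Put $\mu_i=\lambda_i$.
\item She is \emph{delaying} if the positions are $(\lambda_i,\mu_i,\tau_i-1)$ and $(\lambda_i,\mu_i,\tau_i)$, where $1\le\tau_i\le H$.
\item She is \emph{switching} if the positions are $(\lambda_i,\mu_i,H)$ and $(\mu_i,\lambda_i,H)$.
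\end{itemize}
Call delaying and switching agents \emph{active}, and let $n'$ be their number.

Define a \emph{reference run} with rounds $0,\dots,H$ and states $h^0,\dots,h^{H+1}$. In it, passive agents have no delay, delaying agents use $(\lambda_i,\mu_i,\tau_i)$, and switching agents use $(\lambda_i,\mu_i,\infty)$.

At any vertex of the cube, an agent's rule in a round $t<H$ contains her reference rule in round $t$ and is contained in her reference rule in round $t+1$. By (A3) and induction, the state after $t$ rounds lies between $h^t$ and $h^{t+1}$. In particular,
\begin{equation}\label{eq:sandwich}
h^H\le\hat h\le h^{H+1}\quad\text{at every vertex of the cube.}
\end{equation}

\medskip\noindent\emph{Step 5: counting.}
In the reference run, let
\[
z_i(t)=\max\{|d_i(\lambda_i,q_i(h^t))|,\ |d_i(\mu_i,q_i(h^t))|\}.
\]
In the round $t$ given by (A2), the total number of bids is $\sum_g s_g$. So \eqref{eq:neighbours} gives $\sum_i z_i(t)\le\sum_g s_g+n'$. By Lemma~\ref{lem:gs}(ii), each $z_i(t)$ is nonincreasing in $t$. The same bound therefore holds for $z_i=z_i(H)$.

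From now on, ``overdemanded'' and ``next'' refer to round $H$ of the reference run. Let $B_i$ be the bid of agent $i$ in that round, and let $\Delta_g$ be the number of bids for $g$ minus $s_g$. Then
\begin{equation}\label{eq:count}
\sum_i(z_i-|B_i|)+\sum_g\Delta_g\le n'.
\end{equation}
All terms are nonnegative, by the definition of $z_i$ and by (A1). We show that every active agent accounts for a positive term of her own.

Call a switching agent \emph{undecided} if $d_i(\lambda_i,q_i(h^H))\ne d_i(\mu_i,q_i(h^H))$. Her bid is the intersection of these two bundles, so $z_i-|B_i|\ge1$.

Let $i$ be any other active agent. At the prices $q_i(h^H)$, both of her positions give the final bundle $B_i$. We claim that she is next at some overdemanded object $g_i\in B_i$. Suppose not. By \eqref{eq:sandwich}, her prices at any vertex differ from $q_i(h^H)$ only by increases at overdemanded objects $g\notin B_i$. So her final bundle is $B_i$ at every vertex. Each such $g$ gets more than $s_g$ and at most $n-1$ bids, so $s_g<n-1$, and $\varphi_i(B_i,\cdot)$ does not depend on its price. Thus her sign is constant on the cube, a contradiction.

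The objects $g_i$ are distinct, because only one agent is next at each object. We have therefore found $n'$ distinct positive terms in \eqref{eq:count}. Each of them equals $1$, and all other terms are $0$.

Put $T_i=B_i$ for passive and undecided agents, and $T_i=B_i-g_i$ for the others. Then:
\begin{itemize}
\item Each $g$ lies in exactly $s_g$ of the sets $T_i$, so $T$ is an assignment.
\item We have $z_i=|T_i|+1$ for active agents and $z_i=|T_i|$ for passive agents.
\item The only overdemanded objects are the $g_j$, and $j$ is next at $g_j$. So no agent $i$ sees a price in $T_i$ change between $h^H$ and $h^{H+1}$.
\end{itemize}
By \eqref{eq:sandwich} and Lemma~\ref{lem:gs}(ii), at every vertex the final bundle of agent $i$ contains $T_i$ and has at most $z_i$ objects.

\medskip\noindent\emph{Step 6: the limit.}
For an active agent, let $X_i^-$ and $X_i^+$ be her final bundles at vertices where her sign is $-1$ and $+1$. A passive agent has final bundle $T_i$ at every vertex. If her weight is $\alpha$, then $\varphi_i\ge0$ at a vertex where her sign is $+1$. If her weight is $\beta$, then $\varphi_i<0$ at a vertex where her sign is $-1$.

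So each agent satisfies (a), (b) or (c), except that the conditions on each bundle hold at a weight within $\varepsilon$ of $\lambda_i$, and at prices within $2\varepsilon$ of $q_1(h^H)$ in every coordinate. Let $\varepsilon\to0$ along a sequence on which all these bundles and cases are constant and the weights and prices converge. Being demanded is a closed condition, and $\varphi_i$ is continuous in the prices. So the limit satisfies the lemma. Its price vector lies in $[r,R]^O$, which gives the last assertion.
\end{proof}

\section{CEEI-FRAC}

We can now prove the main result. In this section, fix $0<\alpha<\beta$ such that, for all $i$, $S$ and $S'$,
\begin{equation}\label{eq:range}
\alpha u_i(O)<e_i,\qquad\qquad \beta\,(u_i(S)-u_i(S'))>\sum_j e_j\ \text{ whenever }u_i(S)>u_i(S').
\end{equation}

\begin{theorem}\label{th:main}
If all utility functions are GS, then for any supplies and any positive incomes there is an assignment that is CE-FRAC up to one object. In particular, there is an assignment that is CEEI-FRAC up to one object.
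\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:auction} with $f_i=u_i$ and $\varphi_i(X,q)=q(X)-e_i$. It gives an assignment $x=T$ and prices $p\ge0$.

Case (b) cannot occur, because a bundle demanded at weight $\alpha$ costs at most $\alpha u_i(O)<e_i$. In case (a) we have $p(x_i)\le p(X_i^-)\le e_i$, and in case (c) we have $p(x_i)\le e_i$. So all bundles are affordable. Every object is assigned to someone, so $p(O)\le\sum_j e_j$.

In case (a), let $Y$ be a lottery that $i$ can afford. Since $X_i^+$ is demanded and $p(X_i^+)\ge e_i$,
\[
\lambda_i\,\E\,u_i(Y)\le\lambda_i u_i(X_i^+)-p(X_i^+)+\E\,p(Y)\le\lambda_i u_i(X_i^+).
\]
The bundle $X_i^+$ is $x_i$ with at most one more object, as required.

In case (c), we have $\beta(u_i(O)-u_i(x_i))\le p(O)\le\sum_j e_j$. By \eqref{eq:range}, $u_i(x_i)=u_i(O)$, so no lottery is better than $x_i$.
\end{proof}

Together, Theorems~\ref{th:lower} and~\ref{th:main} determine when a guarantee of this kind is possible.

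\begin{corollary}\label{cor:char}
Let $\mathcal U$ be a class of utility functions that contains all unit-demand functions and is closed under direct sums. The following are equivalent.
\begin{enumerate}
\item[(i)] Every function in $\mathcal U$ is GS.
\item[(ii)] Every problem with utilities in $\mathcal U$ has an assignment that is CEEI-FRAC up to one object.
\item[(iii)] For some function $k(m)=o(m)$, every two-agent problem with utilities in $\mathcal U$ and $m$ objects in unit supply has an assignment that is CEEI-DISC up to $k(m)$ objects.
\end{enumerate}
\end{corollary}

The usual consequences of CEEI carry over. With equal incomes and unit supplies, an agent can afford every other agent's bundle, and at least one part of every partition of $O$ into $n$ parts. So after one object is added to her bundle, she envies nobody and has at least her maximin share.

The added object need not come from the envied bundle, so this is not envy-freeness up to one good (EF1) in the sense of~\cite{Budish}. Running the auction on complements of bundles moves the error into the budget instead, and this version does imply EF1.

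\begin{theorem}\label{th:dual}
Let all utility functions be GS and all supplies be $1$. For any positive incomes, there are an assignment $x$ and prices $p\ge0$ such that each agent $i$ likes $x_i$ at least as much as every bundle she can afford, and can afford $x_i$ after at most one object is deleted from it. If incomes are equal, $x$ is EF1.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:auction} with $f_i(X)=u_i(O\setminus X)$, all supplies equal to $n-1$, and $\varphi_i(X,q)=-q(O\setminus X)-e_i$. The $f_i$ are nonincreasing, so the lemma gives a vector $-p$ with $p\ge0$. The bundles $x_i=O\setminus T_i$ partition $O$. Also, $X\in D_i(\lambda,-p)$ if and only if $S=O\setminus X$ maximizes $\lambda u_i(S)-p(S)$.

Case (b) is impossible as before. In case (a), the sets $S^\pm=O\setminus X_i^\pm$ are subsets of $x_i$ that each miss at most one object, and $p(S^-)\le e_i\le p(S^+)$. Since $S^+$ is a maximizer, every affordable $S$ satisfies $u_i(S)\le u_i(S^+)\le u_i(x_i)$. In case (c), $x_i$ is affordable, and every affordable $S$ satisfies $\beta(u_i(S)-u_i(x_i))\le e_i$. So $u_i(S)\le u_i(x_i)$ by \eqref{eq:range}.

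With equal incomes, agent $i$ can afford any $x_j$ after at most one deletion. This gives EF1.
\end{proof}

Next, we show that the relaxation keeps the advantage that CEEI-FRAC has over CEEI-DISC: it is easy to verify, even when no prices are supplied.

\begin{theorem}\label{th:verify}
For integer-valued GS utilities given by value oracles and for rational incomes, it can be decided in polynomial time whether a given assignment $x$ is CE-FRAC up to one object.
\end{theorem}

\begin{proof}
Compute $U_i=\max_{g\in O}u_i(x_i+g)$. If $U_i=u_i(O)$, agent $i$ only requires $p(x_i)\le e_i$. Suppose that $U_i<u_i(O)$. By linear programming duality, her best affordable lottery is worth
\[
\min_{\mu\ge0}\Big(\mu e_i+\max_S\,[u_i(S)-\mu p(S)]\Big).
\]
The value at $\mu=0$ exceeds $U_i$. Putting $\lambda_i=1/\mu$, the minimum is at most $U_i$ if and only if some $\lambda_i\ge0$ satisfies
\[
\lambda_i\,(u_i(S)-U_i)\le p(S)-e_i\quad\text{for all }S\subseteq O.
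\]
Here $S=\emptyset$ already forces $\lambda_i>0$.

Together with $p\ge0$ and $p(x_i)\le e_i$, these constraints form a linear system in $(p,\lambda)$. Fact~\ref{fact:greedy} provides a separation oracle for it. So the ellipsoid method decides feasibility in polynomial time~\cite{GLS}.
\end{proof}

The cycle example shows that Theorem~\ref{th:main} cannot also promise Pareto optimality among lotteries. In the additive model of~\cite{Aziz} it can, and no fixed point is needed.

When incomes are equal and the maximum Nash welfare is positive, existence alone follows from the inequality behind~\cite{CKM,CFSV}. Take a Nash optimal discrete assignment, scale each $u_i(x_i)$ to $1$, and price each object at its owner's value. For $g\notin x_i$, optimality gives $(1-p_g)(1+u_{ig})\le1$, that is, $u_{ig}\le p_g(1+u_{ig})$. So an affordable lottery is worth at most $1+\max_{g\notin x_i}u_{ig}$.

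The next result covers all incomes and gives Pareto optimality among lotteries. Unlike the rounding of Barman and Krishnamurthy~\cite{BK}, it lets nobody overspend, but its proof is not a polynomial-time algorithm.

\begin{theorem}\label{th:additive}
Let utilities be additive, let all supplies be $1$, and let each agent value some object positively. For any positive incomes, some assignment is both CE-FRAC up to one object and Pareto optimal among all lotteries over assignments.
\end{theorem}

\begin{proof}
For weights $\lambda_i\ge\alpha$, put $p_g=\max_i\lambda_iu_{ig}$, and call $g$ \emph{tight} for $i$ if $\lambda_iu_{ig}=p_g$. Call $(\lambda,x)$ \emph{admissible} if every object is tight for its owner and $p(x_i)\le e_i$ for all $i$. By \eqref{eq:range}, there is an admissible pair with all weights equal to $\alpha$. The admissible pairs form a compact set, because $\lambda_iu_{ig}\le p_g\le\max_je_j$. Choose one that maximizes $\sum_i\lambda_i$.

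Call agent $i$ \emph{content} if $p(x_i+g)\ge e_i$ for some object $g$ that is tight for her, possibly one that she holds. While some agent is not content, select one and give her the next of her tight objects in a fixed cyclic order. Do nothing if she has no tight object. The pair stays admissible, and once an agent has been selected, her spending remains strictly below her income.

Suppose that this never stops. Let $I$ be the set of agents selected infinitely often. Eventually only members of $I$ are selected, so eventually $I$ holds every object that is tight for one of its members. All members of $I$ then spend less than their incomes. Multiplying their weights by a factor slightly above $1$ keeps the pair admissible, which contradicts maximality.

So at some point all agents are content. If $g$ witnesses this for $i$, then every lottery $Y$ that she can afford satisfies
\[
\lambda_i\,\E\,u_i(Y)\le\E\,p(Y)\le e_i\le p(x_i+g)=\lambda_iu_i(x_i+g).
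\]
Finally, $x$ maximizes $\sum_i\lambda_iu_i(x_i)$ and all weights are positive. Hence no lottery over assignments Pareto dominates it.
\end{proof}

\end{document}
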